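# The number of factors in the extreme-value attractor of an FDG copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

FDG copulas are one-factor copulas with explicit extreme-value attractors. Mazo, Girard and Forbes left open whether these attractors keep the conditional independence property. We show that, in dimension $d$ and for parameters in $(0,1)$, an attractor needs exactly $\lfloor d/2\rfloor$ scalar factors. The links are assumed regular, a condition that covers Durante, absolutely continuous and stochastically increasing links. More precisely, the total variation distance to the regular $k$-factor copulas equals the probability of observing more than $k$ groups of ties. With stochastically increasing links, $d-1$ factors suffice. For a fixed common parameter and $d\to\infty$, the distance falls from one to zero around an explicit multiple of $\log d$ factors, with a Gaussian profile. In the uniform norm, $k$ factors with stochastically increasing links always achieve an error of at most $2^{-k}$, and for some attractors they cannot do better than $\exp(-ck^2\log(k+1))$.

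**Keywords:** extreme-value copula, factor model, conditional independence, Marshall–Olkin distribution, lower bound.

## 1 Introduction

Factor copulas describe many variables as independent given a few latent ones [8]. The number of factors determines how tractable the model is, since it is the dimension of the integral that defines the copula. When the data are maxima, the copula is replaced by its extreme-value attractor, and one would like to know how much of the factor structure survives this limit.

The FDG copulas of Mazo, Girard and Forbes [14] are a natural test case. They have one factor, and their attractors, called EV-FDG copulas, have a closed form. The discussion in [14] leaves open whether the attractors also have the conditional independence property. It also raises the possibility of adding factors.

Attractors of other factor copulas were derived by Lee and Joe [9] and by Krupskii and Genton [6, 7]. In these works, the factor structure of an extreme-value copula refers to the model from which the limit is taken.

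Conditional independence of the limit itself is known when a whole stochastic process is allowed as the latent object. This is the Lévy-frailty construction of Mai and Scherer [12]. Mai [11] gives non-exchangeable models driven by a Poisson process, and EV-FDG copulas have a representation of the same kind. Such representations use infinitely many scalar factors and do not tell how many are necessary.

The least dimension of a variable that makes given variables conditionally independent was studied in information theory by Hanna, Li, Diggavi and Fragouli [5]. They compute it for Gaussian vectors and linear maps, using the fact that a value shared by conditionally independent variables is determined by the latent variable. We use a version of this fact in which ties occur only with some probability.

In this paper, we determine the number of factors in an EV-FDG copula with parameters in $(0,1)$. For regular links it is $\lfloor d/2\rfloor$, so the one-factor property is lost as soon as $d\ge4$, and no fixed number of extra factors restores it in all dimensions. We also find the best total variation error for every number of regular factors. For stochastically increasing links, we prove lower bounds in distances that do not depend on exact ties. We are not aware of earlier lower bounds of this kind for attractors of factor copulas.

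Section 2 treats exact representations and Section 3 treats approximations. Section 4 states what remains open. All proofs are in the Appendix.

## 2 Factor representations of EV-FDG copulas

### 2.1 Copulas with $k$ factors

Let $k\ge1$ and let $Z$ be uniform on $(0,1)^k$. A copula $D$ is a *$k$-factor copula* if

$$D(u_1,\dots,u_d)=\int_{(0,1)^k}\prod_{i=1}^dF_i(u_i|z)\,dz,\tag{1}$$

where the *links* $F_i(\cdot|z)$ are distribution functions on $[0,1]$ that are Borel in $z$. This includes the models of [8].

Some condition on the links is needed, as noted in [5]. Indeed, every distribution on $[0,1]^d$ is a Borel image of one uniform variable, and so has the form (1) with $k=1$ and degenerate links. We consider two conditions. For a Borel function $g:(0,1)^k\to\mathbb R$, let $V(g)$ be the supremum of the total variations of $g$ along segments parallel to a coordinate axis.

**Monotone links.** The links are *monotone*, or stochastically increasing, if $F_i(u|z)$ is nonincreasing in each coordinate of $z$. The resulting class of copulas is denoted by $\mathcal M_k$.

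**Regular links.** The links are *regular* if there are functions $g_1,g_2,\dots$, each with $V(g_j)<\infty$, such that for almost every $z$ all atoms of all the $F_i(\cdot|z)$ belong to $\{g_1(z),g_2(z),\dots\}$. The resulting class is denoted by $\mathcal R_k$.

Regularity restricts only the positions of the atoms. It holds for links without atoms, and for links whose atoms move along countably many Lipschitz graphs. Every atom is a quantile of rational order, and the quantiles of a monotone link are monotone in $z$. Hence $\mathcal M_k\subset\mathcal R_k$.

**Example 1** (FDG copulas). A Durante link with generator $f$ has $F(u|z)=uf'(z)$ for $u<z$ and $F(u|z)=f(u)$ for $u\ge z$. Its only possible atom is $z$, so every FDG copula belongs to $\mathcal R_1$. It belongs to $\mathcal M_1$ when the generators are concave, as the Fréchet and Cuadras–Augé generators are.

### 2.2 EV-FDG copulas as a shock model

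Throughout, $d\ge2$, $\lambda_1,\dots,\lambda_d\in(0,1)$ and $\bar\lambda_i=1-\lambda_i$. The EV-FDG copula is

$$C_\#(u_1,\dots,u_d)=\prod_{i=1}^du_{(i)}^{\chi_i},\qquad \chi_i=\bar\lambda_{(i)}+\lambda_{(i)}\prod_{j<i}\bar\lambda_{(j)},\tag{2}$$

where $u_{(1)}\le\dots\le u_{(d)}$ and the parameters are permuted accordingly. By [14, Theorem 2], it attracts every FDG copula whose generators are twice continuously differentiable on $[0,1]$ with $f_i'(1)=\bar\lambda_i$. The Fréchet generators $f_i(t)=\bar\lambda_it+\lambda_i$ are an example.

We use a Marshall–Olkin shock model [13], in the Poisson form found in [11, 12]. Shocks occur at the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. Each shock hits each coordinate $i$ independently with probability $\lambda_i$. Let $W_i$ be the time of the first shock hitting $i$, let the $E_i$ be independent exponential variables with rates $\bar\lambda_i$, and put

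$$X_i=\min(W_i,E_i),\qquad U_i=e^{-X_i}.$$

For $x\in[0,\infty)^d$,

$$-\log P(X_i>x_i\text{ for all }i)=\sum_i\bar\lambda_ix_i+\int_0^\infty\Big(1-\prod_{i:\,x_i\ge t}\bar\lambda_i\Big)dt.$$

Ordering the $x_i$ decreasingly and telescoping the product shows that $U$ has distribution function (2).

Let $K=K(U)$ be the *number of groups of ties*, that is, the number of distinct values that appear at least twice among $U_1,\dots,U_d$.

### 2.3 The exact number of factors

Write $\mathrm{TV}(C,D)$ for the largest difference between the probabilities that two copulas give to a Borel set. The distance to a class of copulas is the infimum over that class.

**Theorem 1.** *(i) For every $k\ge1$,*

$$\mathrm{TV}(C_\#,\mathcal R_k)=P(K>k),$$

*and the infimum is attained. In particular, $C_\#\in\mathcal R_k$ if and only if $k\ge\lfloor d/2\rfloor$.*

*(ii) $C_\#\in\mathcal M_{d-1}$. Hence the least number of factors with monotone links lies between $\lfloor d/2\rfloor$ and $d-1$.*

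**Example 2.** The hydrological application in [14] has $d=9$. For any parameters in $(0,1)$, the FDG copula with Fréchet generators has one monotone factor. Its attractor needs exactly four regular factors, and between four and eight monotone ones.

**Remark 1.** The representation in (ii) is the explicit recursion (6) in the Appendix. It simulates $C_\#$ exactly from $d-1$ independent exponential factors.

## 3 Approximation with fewer factors

### 3.1 A truncated copula

Keep the first $k$ shocks and the variables $E_i$. If none of these shocks hits $i$, replace $W_i$ by $\Gamma_k+E_i'$, where the $E_i'$ are new independent exponential variables with rates $\lambda_i$. Call the resulting vector $\tilde X$.

By lack of memory, each $\tilde X_i$ is standard exponential. The coordinates are independent given the first $k$ spacings of the Poisson process, and are nondecreasing in these spacings. Therefore $(e^{-\tilde X_i})_{i\le d}$ has a copula $D_k\in\mathcal M_k$, whose factors are $e^{-(\Gamma_r-\Gamma_{r-1})}$, $r\le k$, with $\Gamma_0=0$.

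**Theorem 2.** *(i) For all $d$, all parameters and all $k,j\ge1$,*

$$\mathrm{TV}(C_\#,D_{k+j})\le \mathrm{TV}(C_\#,\mathcal R_k)+20\,j\,2^{-j}.$$

*(ii) If $\varepsilon>0$ and $k\ge(1+\varepsilon)\log d$, then $\mathrm{TV}(C_\#,D_k)\to0$ as $d\to\infty$, uniformly in the parameters.*

Thus, in any dimension, monotone links come within $\delta$ of the best regular model at the cost of $O(\log(1/\delta))$ extra factors.

### 3.2 A sharp threshold in high dimension

Total variation is sensitive to exact ties, which rounding or noise would destroy. We therefore also consider, for $h\ge0$,

$$\pi_h(C,D)=\inf P\Big(\max_i|\log U_i-\log U_i'|>h\Big),$$

where the infimum is over all couplings of $U\sim C$ and $U'\sim D$. This quantity tolerates a relative error of about $h$ in every coordinate. It is nonincreasing in $h$, and $\pi_0=\mathrm{TV}$.

**Theorem 3.** *Let all the $\lambda_i$ equal a fixed $\lambda\in(0,1)$, and let $d\to\infty$. Put*

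$$L=\log d,\qquad \mu=\bar\lambda-\log\bar\lambda,\qquad \sigma=\bar\lambda\mu^{-3/2},$$

*and let $\Phi$ be the standard normal distribution function.*

*(i) If $k=L/\mu+s\sigma\sqrt L+o(\sqrt L)$ with $s\in\mathbb R$, and $0\le h\le\exp(-L^{2/3})$, then*

$$\mathrm{TV}(C_\#,\mathcal R_k),\qquad \pi_h(C_\#,\mathcal M_k)\qquad\text{and}\qquad \mathrm{TV}(C_\#,D_k)$$

*all converge to $1-\Phi(s)$.*

*(ii) There is $h_0=h_0(\lambda)\in(0,1/6)$ such that $\pi_h(C_\#,\mathcal M_k)\to1$ whenever $1/d\le h\le h_0$ and, for a fixed $\varepsilon\in(0,1)$,*

$$k\le(1-\varepsilon)\,\frac L\mu\,\frac{\log(1/(6h))}{\log(2L^4/h)}.$$

Since $\mu\downarrow1$ as $\lambda\downarrow0$, the constant in front of $\log d$ in Theorem 2(ii) cannot be taken below one. Part (ii) shows that monotone models need order $\log d$ factors at tolerance $h=(\log d)^{-A}$, for any $A>0$. At a small fixed tolerance, they still need at least order $\log d/\log\log d$.

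### 3.3 The uniform norm

The obstruction is also visible in the values of the copula.

**Theorem 4.** *(i) For all $d$, all parameters and all $k\ge1$, $\|C_\#-D_k\|_\infty\le2^{-k}$.*

*(ii) Let $m$ be an integer with $k<m\le d/2$, and put*

$$\beta=(e^2m)^{-m}\prod_{i=1}^{2m}\lambda_i\bar\lambda_i^m,\qquad H=\lceil16m^2/\beta\rceil,\qquad n=H^{\lceil(k+1)/(m-k)\rceil}.$$

*Then every $D\in\mathcal M_k$ satisfies $\|C_\#-D\|_\infty\ge\frac\beta2(4n)^{-m}$.*

*(iii) There is an absolute constant $c$ such that, if $d=4k+2$ and all $\lambda_i=1/(2k+1)$, every $D\in\mathcal M_k$ satisfies $\|C_\#-D\|_\infty\ge\exp(-ck^2\log(k+1))$.*

In particular, for $k<\lfloor d/2\rfloor$, the copula $C_\#$ is not even a pointwise limit of monotone $k$-factor copulas.

**Remark 2.** Monotonicity cannot be weakened to regularity in Theorem 4, or in Theorem 3 with $h>0$. Checkerboard copulas, on finite or countable grids, are countable mixtures of atomless product laws. They belong to $\mathcal R_1$ and approximate every copula in these two senses.

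## 4 Discussion

For parameters in $(0,1)$ and regular links, passing from an FDG copula to its attractor raises the number of factors from one to $\lfloor d/2\rfloor$. Far fewer are needed for approximation. In the worst case, $(1+o(1))\log d$ factors are necessary and sufficient to reproduce an observation with a small fixed total variation error. Values of the copula can be approximated with a number of factors that does not depend on $d$.

Two gaps remain, both for monotone links. The exact number of factors is determined only within a ratio of two; for $d=3$, we do not know whether it is one or two. The worst-case uniform error is shown only to lie between $\exp(-ck^2\log(k+1))$ and $2^{-k}$.

## A Appendix

We begin with two tools. In the shock model, the set of survivors $\{i:X_i>t\}$ is a Markov chain. For nonempty $B\subset S$, it jumps from $S$ to $S\setminus B$ at rate

$$q(S,B)=\prod_{i\in B}\lambda_i\prod_{i\in S\setminus B}\bar\lambda_i+\mathbf 1\{|B|=1\}\sum_{i\in B}\bar\lambda_i>0.$$

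The total jump rate is $\ell(S)=\sum_{i\in S}\bar\lambda_i+1-\prod_{i\in S}\bar\lambda_i\le|S|$.

Let $(B_1,\dots,B_p)$ be an ordered partition of $\{1,\dots,d\}$, and put $S_j=B_j\cup\dots\cup B_p$ and $S_{p+1}=\emptyset$. On the event that the blocks die in this order, their death times have density

$$\prod_{j=1}^pq(S_j,B_j)\,e^{-(\ell(S_j)-\ell(S_{j+1}))t_j},\qquad0<t_1<\dots<t_p.\tag{3}$$

The second tool is a grid approximation of a kind that is standard for monotone functions; see, for instance, [2].

**Lemma 1.** *Let $V(g_j)<\infty$ for $j=1,\dots,m$, and divide $(0,1)^k$ into $M^k$ equal cubes. One can select a point in each cube so that, if $Z_M$ is the selected point of the cube containing $Z$,*

$$\sum_jE|g_j(Z)-g_j(Z_M)|\le\frac kM\sum_jV(g_j).\tag{4}$$

**Proof of Lemma 1.** Draw $Z'$ uniformly in the cube containing $Z$. The pairs $(Z_l,Z_l')$, $l\le k$, are independent. Replace the coordinates of $Z$ by those of $Z'$ one at a time. Given the other pairs, the mean absolute change of $g_j$ in one replacement is at most the average of its oscillations over $M$ disjoint intervals of a line. This is at most $V(g_j)/M$. So (4) holds with $Z'$ in place of $Z_M$. In each cube, select a value of $Z'$ that does at least as well as the average. ∎

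**Proof of Theorem 1.** *(i), lower bound.* We first show that if $G:(0,1)^k\to\mathbb R^{k+1}$ has components with finite $V$, then $G(Z)$ lies almost surely in a Lebesgue null set.

Put $\eta=1/(2k+2)$. By Lemma 1 and Markov's inequality, with probability $1-O(M^{-\eta})$ the point $G(Z)$ lies in a fixed union $N_M$ of $M^k$ cubes of side $2M^{\eta-1}$. The volume of $N_M$ is at most $2^{k+1}M^{-1/2}$. Two applications of the Borel–Cantelli lemma show that $\limsup_nN_{2^n}$ is null and contains $G(Z)$ almost surely.

Now let $U'\sim D\in\mathcal R_k$, with factor $Z$ and functions $g_j$ as in the definition of regularity. When $K(u)>k$, let $\tau(u)\in\mathbb R^{k+1}$ list the $k+1$ largest tied values of $u$ in decreasing order.

By Fubini's theorem, two independent variables have probability zero of coinciding at a point that is not an atom of their laws. Apply this given $Z$. Almost surely on $\{K(U')>k\}$, we get $\tau(U')=G(Z)$ for one of the countably many maps $G=(g_{j_0},\dots,g_{j_k})$. Hence there is a null Borel set $N$ such that

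$$\{u:K(u)>k,\ \tau(u)\notin N\}$$

has probability zero under $D$. By (3), the law of $\tau(U)$ on $\{K>k\}$ is absolutely continuous. The same set therefore has probability $P(K>k)$ under $C_\#$.

*(i), upper bound.* Consider the probability measure

$$D=P(U\in\cdot\,,\,K\le k)+P(K>k)\bigotimes_{i=1}^dP(U_i\in\cdot\mid K>k),\tag{5}$$

omitting the second term if its weight is zero. It has uniform margins, and $\mathrm{TV}(C_\#,D)\le P(K>k)$. It remains to show that $D\in\mathcal R_k$. We use a dyadic decomposition, an idea taken from distributed simulation [10].

The open cone $0<t_1<\dots<t_p$ is a countable disjoint union of half-open dyadic cubes. On each cube, (3) makes the $t_j$ independent and atomless. The second term of (5) is also a product of atomless laws. So $D$ is a countable mixture of laws of the following type: the coordinates are divided into blocks, at most $k$ of which have more than one element; coordinates in the same block are equal; and the block values are independent and atomless.

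Partition $(0,1)$ into intervals $J_n$ whose lengths are the mixture weights. When $z_1\in J_n$, use the $n$-th law. Let $w_1$ be the relative position of $z_1$ in $J_n$, and let $w_l=z_l$ for $l\ge2$. Given $Z_1\in J_n$, the $w_l$ are independent and uniform.

For a coordinate in the $l$-th block with more than one element, take as link the point mass at the $w_l$-quantile of the block value. For every other coordinate, take its atomless law. These links represent $D$. Each atom position, extended by zero outside $\{z_1\in J_n\}$, has $V\le2$. Thus the links are regular.

Finally, all ordered partitions have positive probability by (3). So $P(K>k)=0$ if and only if $k\ge\lfloor d/2\rfloor$.

*(ii).* We show by induction on $d$ that, in distribution, $W_i=\phi_i(T_1,\dots,T_{d-1},\zeta_i)$ for $i\le d$. Here the $T_l$ are exponential, the $T_l$ and the random vectors $\zeta_i$ are all independent, and $\phi_i$ is nondecreasing in each $T_l$. The case $d=1$ is trivial.

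The shocks that hit coordinate 1 and those that miss it form independent Poisson processes with rates $\lambda_1$ and $\bar\lambda_1$. Thus $T=W_1$ is exponential with rate $\lambda_1$. Given $T=t$, the other shocks form a Poisson process with intensity $\bar\lambda_1$ on $(0,t)$ and $1$ on $(t,\infty)$. This process is the image of a unit-rate process under the increasing map

$$y\mapsto\min(y/\bar\lambda_1,\ y+\lambda_1t).$$

The hits on coordinates $2,\dots,d$ are unaffected by the conditioning. Consequently, in distribution,

$$W_1=T,\qquad W_i=\min\big\{W_i'/\bar\lambda_1,\ W_i'+\lambda_1T,\ T/\xi_i\big\},\quad i\ge2.\tag{6}$$

Here $(W_2',\dots,W_d')$ is a copy of $(W_2,\dots,W_d)$, the $\xi_i$ are Bernoulli with means $\lambda_i$, and $T/0=\infty$. The variable $T$, the vector $W'$ and the $\xi_i$ are independent.

The right-hand side of (6) is nondecreasing in $T$ and $W_i'$, and $\xi_i$ enters only coordinate $i$. This completes the induction. The variable $E_i$ also enters only coordinate $i$. So the $U_i$ are independent given the $T_l$, and are nondecreasing in the uniform factors $Z_l=\exp(-T_l/E[T_l])$. ∎

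The next two theorems use the nonincreasing sequence

$$\Lambda_r=\sum_i\lambda_i\mathbf 1\{X_i\ge\Gamma_r\}.$$

It is adapted to the $\sigma$-fields $\mathcal F_r$ generated by $\Gamma_1,\dots,\Gamma_r$, the hits of the first $r-1$ shocks, and the variables $\min(E_i,\Gamma_r)$.

**Lemma 2.** *For all $k,r\ge1$ and $x\ge3$:*

*(a) $\mathrm{TV}(C_\#,D_k)\le E\min(1,2\Lambda_k)$;*

*(b) $E(\Lambda_{r+1}|\mathcal F_r)\le\Lambda_r/2$;*

*(c) $P(\Lambda_{k+1}>x)\le P(K>k)+16e^{-x/2}$.*

**Proof of Lemma 2.** (a) If $X_i\le\Gamma_k$, then $\tilde X_i=X_i$. Otherwise, by lack of memory, each of $X_i$ and $\tilde X_i$ differs from $E_i$ with conditional probability $\lambda_i$. Hence $P(X\ne\tilde X|\mathcal F_k)\le2\Lambda_k$.

(b) A coordinate counted in $\Lambda_r$ is counted in $\Lambda_{r+1}$ if it escapes shock $r$ and then outlives an exponential spacing. This has conditional probability $\bar\lambda_i/(1+\bar\lambda_i)\le1/2$.

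(c) Let $\nu_r$ be the number of coordinates of $X$ equal to $\Gamma_r$. Given $\mathcal F_r$, it is a sum of independent indicators with total mean $\Lambda_r$. Therefore

$$P(\nu_r\le1|\mathcal F_r)\le2E(2^{-\nu_r}|\mathcal F_r)\le2e^{-\Lambda_r/2}.$$

If $K\le k$ and $\Lambda_{k+1}>x$, then some $r\le k+1$ has $\nu_r\le1$ and $\Lambda_r>x$. The probability of this is at most

$$2E\sum_{r\ge1}e^{-\Lambda_r/2}\mathbf 1\{\Lambda_r>x\}.\tag{7}$$

Let $y\ge3$. By (b) and Markov's inequality, when $\Lambda_r\in(y,y+1]$ the next term exceeds $y$ with conditional probability at most $(y+1)/(2y)\le2/3$. The sequence is nonincreasing, so its expected number of visits to $(y,y+1]$ is at most 3. Summing over $y=x,x+1,\dots$ bounds (7) by $6e^{-x/2}/(1-e^{-1/2})\le16e^{-x/2}$. ∎

**Proof of Theorem 2.** (i) By Lemma 2 with $x=3j$,

$$\mathrm{TV}(C_\#,D_{k+j})\le P(\Lambda_{k+1}>3j)+6j\,2^{-(j-1)}\le P(K>k)+16e^{-3j/2}+12j\,2^{-j}.$$

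Since $16e^{-3j/2}\le8\cdot2^{-j}$, the claim follows from Theorem 1.

(ii) We have $X=\tilde X$ when $\max_iX_i\le\Gamma_k$. With $t=(1+\varepsilon/2)\log d$, this fails with probability at most $de^{-t}+P(\Gamma_k<t)$. The bound does not involve the parameters, and it tends to zero by the law of large numbers. ∎

In the setting of Theorem 3, put $R_m=\bar\lambda\Gamma_m-m\log\bar\lambda$. This is a sum of $m$ independent, identically distributed variables with mean $\mu>1$ and standard deviation $\bar\lambda$. The idea of the next lemma is that, while many coordinates survive, the shock times can be recovered from the factors of any good monotone approximation.

**Lemma 3.** *In the setting of Theorem 3, there is $h_0\in(0,1/6)$ such that, uniformly over $1/d\le h\le h_0$ and integers $1\le k,m\le L$,*

$$\pi_h(C_\#,\mathcal M_k)\ge P(R_m\le L-3\log L)-(2L^4/h)^k(6h)^m-o(1).$$

**Proof of Lemma 3.** Choose $\eta\in(0,1)$ and $h_0\in(0,1/6)$ so that, with $\kappa=(1+\eta)/(1-\eta)$,

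$$\rho:=\kappa e^{h_0}\bar\lambda^{1/2}<1.$$

Let $U'\sim D\in\mathcal M_k$ and $Y_i=-\log U_i'$. Take any coupling of $X$ and $Y$. Extend it so that $(\Gamma,X)$ and $(Z,Y)$ have their original joint laws.

Let $N_X(t)$ and $N_Y(t)$ count the coordinates of $X$ and $Y$ that exceed $t$. Given $\Gamma$, respectively $Z$, each is a sum of independent indicators. Their conditional means are

$$a(t)=de^{-\bar\lambda t}\bar\lambda^{\#\{r:\Gamma_r\le t\}},\qquad b(t|Z)=\sum_iP(Y_i>t|Z).$$

By Bernstein's inequality, such a sum with mean $b$ deviates from $b$ by more than $\eta(b+L^2)$ with probability at most $2e^{-\eta^2L^2/3}$. The grid $\mathcal T=h\mathbb Z\cap[0,L/\bar\lambda]$ has at most $1+dL/\bar\lambda$ points. So, with probability $1-o(1)$, neither count has such a deviation at any point of $\mathcal T$.

Let $\mathcal E$ be the event that no such deviation occurs, that $\max_i|X_i-Y_i|\le h$, and that $R_m\le L-3\log L$. On $\mathcal E$ we have $N_X(t+h)\le N_Y(t)\le N_X(t-h)$. Hence

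$$\kappa^{-1}a(t+h)-L^2\le b(t|Z)\le\kappa a(t-h)+\kappa L^2,\tag{8}$$

each inequality holding when the two times in it belong to $\mathcal T$.

For $r\le m$, put $c_r(t)=de^{-\bar\lambda t}\bar\lambda^{r-1/2}$. Let $g_r(z)$ be the first $t\in\mathcal T$ with $b(t|z)\le c_r(t)$, or $L/\bar\lambda$ if there is none. Since the links are monotone, $g_r$ is monotone in each coordinate, and $V(g_r)\le L/\bar\lambda$.

On $\mathcal E$, for large $d$, we have $\Gamma_m+2h\le L/\bar\lambda$, and $c_r(t)\ge L^3/e$ for all $t\le\Gamma_r+2h$. Then (8) gives, again for large $d$:

- if $t\in\mathcal T$ and $t+h<\Gamma_r$, then $b(t|Z)\ge c_r(t)/\rho-L^2>c_r(t)$;
- if $t$ is the grid point in $[\Gamma_r+h,\Gamma_r+2h)$, then $b(t|Z)\le\rho c_r(t)+\kappa L^2<c_r(t)$.

Thus $|g_r(Z)-\Gamma_r|\le2h$ on $\mathcal E$ for all $r\le m$.

Apply Lemma 1 with $M=\lceil L^4/h\rceil$. By Markov's inequality,

$$P\Big(\max_{r\le m}|g_r(Z)-g_r(Z_M)|>h\Big)\le\frac{kmL}{\bar\lambda Mh}\le\frac1{\bar\lambda L}.$$

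On $\mathcal E$ and outside this event, $(\Gamma_1,\dots,\Gamma_m)$ lies in a fixed union of $M^k$ cubes of side $6h$. Its density is at most one, so

$$P(\mathcal E)\le(2L^4/h)^k(6h)^m+o(1).$$

On the other hand, the definition of $\mathcal E$ gives

$$P(\mathcal E)\ge P(R_m\le L-3\log L)-P\Big(\max_i|X_i-Y_i|>h\Big)-o(1).$$

Comparing the two bounds proves the lemma. ∎

**Proof of Theorem 3.** (i) By the central limit theorem, whenever $m=k+o(\sqrt L)$ and $y=o(\sqrt L)$,

$$P(R_m\le L+y)\to1-\Phi(s).\tag{9}$$

Given $\Gamma$, the variable $\Lambda_r/\lambda$ is binomial with mean $e^{L-R_r}/\bar\lambda$. Lemma 2(a) therefore yields

$$\mathrm{TV}(C_\#,D_k)\le P(R_k\le L+\log L)+2/(\bar\lambda L)\to1-\Phi(s).$$

This bounds all three quantities from above.

On $\{R_{k+1}\le L-3\log L\}$, Chebyshev's inequality gives $\Lambda_{k+1}>L$ with conditional probability $1-o(1)$. Lemma 2(c) with $x=L$, Theorem 1 and (9) then give

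$$\liminf\mathrm{TV}(C_\#,\mathcal R_k)\ge1-\Phi(s).$$

The same lower bound follows for $D_k\in\mathcal R_k$.

For the lower bound on $\pi_h$, it suffices to take $h=\exp(-L^{2/3})$. Use Lemma 3 with $m=k+\lceil L^{2/5}\rceil$, which is at most $L$ for large $d$ because $\mu>1$. The logarithm of $(2L^4/h)^k(6h)^m$ is at most $O(L\log L)-L^{16/15}$, which tends to $-\infty$. Now apply (9).

(ii) Use Lemma 3 with $m=\lceil(1-\varepsilon/2)L/\mu\rceil$. The first term tends to one by the law of large numbers. The logarithm of $(2L^4/h)^k(6h)^m$ is at most $-\frac{\varepsilon L}{2\mu}\log\frac1{6h_0}$, which tends to $-\infty$. ∎

**Proof of Theorem 4.** (i) Fix $x\in[0,\infty)^d$ and let $x_l$ be its largest coordinate. The events $\{X_i>x_i\text{ for all }i\}$ and $\{\tilde X_i>x_i\text{ for all }i\}$ agree on $\{x_l<\Gamma_k\}$. On the complement, each of them implies $X_l>\Gamma_k$. The latter event has probability $(\bar\lambda_l/(1+\bar\lambda_l))^k\le2^{-k}$.

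(ii) Passing to the first $2m$ coordinates, we may assume $d=2m$. Let $U'\sim D$, $Y_i=-\log U_i'$ and $\delta=\|C_\#-D\|_\infty$.

For $j\le m$, divide $((j-1)/m,j/m]$ into equal intervals $I_{j,1},\dots,I_{j,n}$. For $\alpha\in\{1,\dots,n\}^m$, consider the box

$$A_\alpha=\{x:\ x_{2j-1},x_{2j}\in I_{j,\alpha_j}\text{ for all }j\le m\}.$$

For the blocks $B_j=\{2j-1,2j\}$ and times at most one, the density (3) is at least $e^{-2m}\prod_i\lambda_i\bar\lambda_i^m$. Hence

$$P(X\in A_\alpha)\ge\gamma:=\beta n^{-m}.$$

A box has $4^m$ corners, so inclusion–exclusion gives $P(Y\in A_\alpha)\ge\gamma-4^m\delta$.

Put $p_{i,b}(z)=P(Y_i\in I_{\lceil i/2\rceil,b}\mid Z=z)$. Each of these $2mn$ functions is a difference of two monotone functions with values in $[0,1]$, so $V(p_{i,b})\le2$. Define

$$P_z(\alpha)=\prod_jp_{2j-1,\alpha_j}(z),\qquad Q_z(\alpha)=\prod_jp_{2j,\alpha_j}(z).$$

Both have sum at most one over $\alpha$, and $P(Y\in A_\alpha)=E[P_Z(\alpha)Q_Z(\alpha)]$.

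Apply Lemma 1 to the $p_{i,b}$ with $M=Hn$, and put $w_\alpha=E[P_{Z_M}(\alpha)Q_{Z_M}(\alpha)]$. The $\ell^1$ distance between two products of sub-probability measures is at most the sum of the distances between their factors. Therefore

$$\sum_\alpha|P(Y\in A_\alpha)-w_\alpha|\le\frac{4mnk}M\le\frac\beta4.$$

For each $\alpha$,

$$\gamma\le\min(\gamma,w_\alpha)+4^m\delta+|P(Y\in A_\alpha)-w_\alpha|.$$

Summing over $\alpha$ and using $\min(\gamma,w_\alpha)\le\sqrt{\gamma w_\alpha}$ gives

$$\beta\le\sqrt\gamma\sum_\alpha\sqrt{w_\alpha}+(4n)^m\delta+\frac\beta4.\tag{10}$$

Let $z$ range over the $M^k$ selected points. Subadditivity of the square root and the Cauchy–Schwarz inequality yield

$$\sum_\alpha\sqrt{w_\alpha}\le M^{-k/2}\sum_z\sum_\alpha\sqrt{P_z(\alpha)Q_z(\alpha)}\le M^{k/2}.$$

By the choice of $n$ and $H$,

$$\gamma M^k=\beta H^kn^{k-m}\le\beta/H\le\beta^2/16.$$

So the first term on the right of (10) is at most $\beta/4$, and $(4n)^m\delta\ge\beta/2$.

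(iii) Take $m=2k+1$ in (ii), so that $n=H$. Since $(1-1/m)^m\ge1/4$, we have $\beta\ge(e^2m)^{-m}(4m)^{-2m}$. Thus $\log(1/\beta)$ and $\log H$ are $O(m\log m)$, and the bound in (ii) is at least $\exp(-O(m^2\log m))$. ∎

## References

[1] C. Dombry, S. Engelke, and M. Oesting. Exact simulation of max-stable processes. *Biometrika*, 103:303–317, 2016. (The recursion (6) adapts their idea of revealing the relevant Poisson points one coordinate at a time.)

[2] F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. *Journal of Multivariate Analysis*, 98:1751–1764, 2007.

[3] A. Gnedin. The Bernoulli sieve. *Bernoulli*, 10:79–96, 2004.

[4] A. Gnedin and A. Iksanov. Regenerative compositions in the case of slow variation: a renewal theory approach. arXiv:1109.5985, 2011. (The Gaussian limit for $K$ in Theorem 3 is analogous to the limit theorems for block counts in [3] and here, and its derivation from the random walk $R_m$ follows their renewal approach.)

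[5] O. Hanna, X. Li, S. Diggavi, and C. Fragouli. Common information dimension. arXiv:2305.06469, 2023.

[6] P. Krupskii and M. G. Genton. Linear factor copula models and their properties. *Scandinavian Journal of Statistics*, 45:861–878, 2018.

[7] P. Krupskii and M. G. Genton. Conditional normal extreme-value copulas. arXiv:2006.11759, 2020.

[8] P. Krupskii and H. Joe. Factor copula models for multivariate data. *Journal of Multivariate Analysis*, 120:85–101, 2013.

[9] D. Lee and H. Joe. Multivariate extreme value copulas with factor and tree dependence structures. *Extremes*, 21:147–176, 2018.

[10] C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 63:6329–6343, 2017.

[11] J.-F. Mai. Extreme-value copulas associated with the expected scaled maximum of independent random variables. arXiv:1802.10330, 2018.

[12] J.-F. Mai and M. Scherer. Lévy-frailty copulas. *Journal of Multivariate Analysis*, 100:1567–1585, 2009.

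[13] A. W. Marshall and I. Olkin. A multivariate exponential distribution. *Journal of the American Statistical Association*, 62:30–44, 1967.

[14] G. Mazo, S. Girard, and F. Forbes. A flexible and tractable class of one-factor copulas. *Statistics and Computing*, 26:965–979, 2016.
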